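# The sharp order of Lipschitz extension for contraction mappings on Hadamard manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to universal constants and uniformly in the dimension, how much a contraction between Hadamard manifolds deteriorates when it is extended from a subset. Suppose that the source has sectional curvature at least $-1$, the target has sectional curvature at most $-1$, and $0<C\le 1$. Then every $C$-Lipschitz mapping has a $46\,C^{2/3}$-Lipschitz extension, and the exponent $2/3$ cannot be increased. This identifies the critical exponent, as $C\to0$, in a conjecture of Guéritaud. The lower bound comes from high-dimensional Hadamard manifolds of curvature in $[-1,0]$ on which stationary reversible random walks with bounded steps keep a linear speed for arbitrarily long times. We also obtain the sharp order for nonpositively curved targets when the image is bounded, and apply the results to hierarchical variational inequalities with a partially defined contraction. Finally, we show that on positive definite matrices of large size, arbitrarily strong contractions can fail to have a nonexpansive extension.

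**MSC:** 47H09; 54C20; 53C21; 49J40

**Keywords:** Hadamard manifold; Contraction mapping; Lipschitz extension; Markov type; Hierarchical variational inequality

## 1 Introduction

Let $K$ be a closed convex subset of a Hilbert space, $T:K\to K$ a nonexpansive mapping and $f:K\to K$ a contraction. The viscosity method of Moudafi [20] solves the hierarchical problem

$$\text{Find } x^\star\in \operatorname{Fix}(T)\text{ such that } x^\star=P_{\operatorname{Fix}(T)}f(x^\star),\tag{1}$$

where $P$ is the metric projection. Al-Homidan et al. [1] and Filali et al. [10] studied this method on Hadamard manifolds, with a $\phi$-contraction $f$. The method evaluates $f$ at points of $K$ that are not known in advance. If $f$ is given only on a subset $A$, for instance on a finite sample, one must first solve the extension problem

$$\text{Find a contraction } F \text{ on the whole space such that } F|_A=f.\tag{2}$$

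In Hilbert spaces, Kirszbraun's theorem [13] solves (2) without increasing the Lipschitz constant. On manifolds the constant may increase. For metric spaces $X,Y$, the increase is measured by

$$\mathcal L_{X,Y}(C)=\sup_{A\subset X}\ \sup_{\substack{f:A\to Y\\ \operatorname{Lip}f\le C}}\ \inf\{\operatorname{Lip}F:\ F:X\to Y,\ F|_A=f\}.$$

Let $\mathcal L(C)$ be the supremum of $\mathcal L_{X,Y}(C)$ over Hadamard manifolds of all dimensions with $\sec_X\ge-1\ge\sec_Y$.

The theorem of Lang and Schroeder [16] gives $\mathcal L(C)=C$ for $C\ge1$, so the question concerns contractions. Lang, Pavlović and Schroeder [15] proved a linear bound $\mathcal L_{X,Y}(C)\le k_YC$ for several classes of targets, including manifolds of pinched negative curvature. Their constant depends on $Y$. Ball's method [5], as developed by Naor et al. [21] and by Mendel and Naor [18], gives linear bounds that depend on the Markov type $2$ constant of $X$. Following his work with Kassel [12], Guéritaud [11] bounded $\mathcal L_{X,Y}(C)$ away from $1$ for $C<1$, in terms of $C$, the dimensions and a lower curvature bound for $Y$. He conjectured that $\mathcal L(C)\le C^\alpha$ on $(0,1)$ for a universal $\alpha>0$.

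We prove that

$$\frac{1}{50000}\,C^{2/3}\le \mathcal L(C)\le 46\,C^{2/3}\qquad(0<C\le1).\tag{3}$$

Thus, for all sufficiently small $C$, the conjectured inequality holds if $\alpha<2/3$ and fails if $\alpha>2/3$. In particular, no linear bound holds uniformly in the dimension. Estimate (3) does not decide the conjecture for $C$ near $1$.

The upper bound uses the ball intersection method of Kirszbraun, Minty [19] and Lang–Schroeder. We apply it at each dyadic distance from $A$, and then use the negative curvature of the target to damp the resulting loss. For the lower bound we borrow three ideas: random walks on graphs of large girth [5, 17], mod $2$ homology covers [2], and the magnification of distances in the extension domain [22]. Such graphs are known to sit, locally with bounded distortion, in singular CAT(0) cones (see [14]). Our main construction places them in smooth Hadamard manifolds while keeping both the curvature and the edge lengths bounded.

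Section 2 collects the tools, and Sect. 3 proves (3). Consequences for self-mappings follow in Sect. 4, and problem (1) is treated in Sect. 5. Section 6 gives an example on positive definite matrices.

## 2 Preliminaries

Manifolds are smooth, connected and finite dimensional. A *Hadamard space* is a complete CAT(0) space. A Hadamard manifold with $\sec\le-a^2$ is a complete CAT($-a^2$) space, and so is each of its nonempty closed convex subsets [7]. We write $(1-t)y\oplus tz$ for the point at fraction $t$ of the geodesic from $y$ to $z$. Convexity of the distance gives

$$d\big((1-t)y\oplus tz,\ (1-t')y'\oplus t'z'\big)\le\max\{d(y,y'),d(z,z')\}+|t-t'|\,d(y,z).\tag{4}$$

For a mapping $F$ on a complete Riemannian manifold, put

$$\operatorname{lip}F(x)=\limsup_{x'\to x}\frac{d(F(x),F(x'))}{d(x,x')}.$$

If $\operatorname{lip}F\le L$ everywhere, then restriction to minimal geodesics shows that $\operatorname{Lip}F\le L$.

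A *$\phi$-contraction* satisfies $d(F(x),F(y))\le\phi(d(x,y))$ for a continuous $\phi$ with $\phi(s)<s$ for $s>0$. Contractions are $\phi$-contractions, and $\phi$-contractions are nonexpansive.

The following statements are standard consequences of the Toponogov, Hessian and Rauch comparison theorems.

**Proposition 1** ([8]) *Let $X$ be a complete Riemannian manifold with metric $g$ and $\sec\ge-1$, and let $p\in X$.*

(i) *If minimal geodesics from $p$ to $x$ and $y$ have lengths $s,t$ and unit initial vectors $v,w$, then*
$$\cosh d(x,y)\le\cosh s\cosh t-\sinh s\sinh t\,\langle v,w\rangle.$$

(ii) *If $X$ is a Hadamard manifold, then $\rho=\log\cosh d(\cdot,p)$ is smooth, $|\nabla\rho|\le1$ and $0\le\operatorname{Hess}\rho\le g$.*

(iii) *If $X$ is a Hadamard manifold, then $\exp_p^{-1}$ is nonexpansive, and $\exp_p$ is $(\sinh1)$-Lipschitz on the closed unit ball.*

**Proposition 2** ([4, 24]) *Let $Y$ be a Hadamard space.*

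(i) *For $y_1,\dots,y_n\in Y$ and a probability vector $\lambda$, there is $\bar y\in Y$ such that, for all $z\in Y$,*
$$\sum_i\lambda_id^2(z,y_i)\ge d^2(z,\bar y)+\sum_i\lambda_id^2(\bar y,y_i).$$

(ii) *A family of bounded closed convex sets with the finite intersection property has a common point.*

**Proposition 3** ([5]) *If $(Z_k)$ is a stationary reversible Markov chain on a finite set and $\Phi$ takes values in a Euclidean space, then*
$$\mathbb E|\Phi(Z_k)-\Phi(Z_0)|^2\le k\,\mathbb E|\Phi(Z_1)-\Phi(Z_0)|^2.$$

Set $\psi(s)=2\log\cosh s$. Since $\psi'=2\tanh$ is increasing and concave, $\psi(s)/s$ increases and $\psi(s)/s^2$ decreases. As $\psi(1)>4/5$, we obtain

$$\tfrac45\min\{s,s^2\}\le\psi(s)\le s^2\qquad(s\ge0).\tag{5}$$

**Lemma 1** *Let $X$ be a complete Riemannian manifold with $\sec\ge-1$, $Y$ a Hadamard space and $\Lambda>0$. Suppose that $x_i\in X$, $y_i\in Y$ and $m_i\ge0$ $(i\in I)$ satisfy*
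$$d^2(y_i,y_j)\le m_i+m_j+\Lambda\psi(d(x_i,x_j))\qquad(i,j\in I).$$
*Then for every $p\in X$ there is $y\in Y$ with $d^2(y,y_i)\le m_i+\Lambda\psi(d(p,x_i))$ for all $i$.*

*Proof* Put $s_i=d(p,x_i)$ and $r_i=m_i+\Lambda\psi(s_i)$, and assume first that $I$ is finite. Let $w_i\in T_pX$ have length $\tanh s_i$ and point along a minimal geodesic to $x_i$. Proposition 1(i) and $\log(1-t)\le-t$ give

$$\psi(d(x_i,x_j))\le\psi(s_i)+\psi(s_j)-2\langle w_i,w_j\rangle .$$

Let $\lambda$ be a probability vector. Take $z=y_j$ in Proposition 2(i) and average over $j$. This gives

$$\inf_y\sum_i\lambda_id^2(y,y_i)\le\frac12\sum_{i,j}\lambda_i\lambda_jd^2(y_i,y_j)\le\sum_i\lambda_ir_i-\Lambda\Big|\sum_i\lambda_iw_i\Big|^2\le\sum_i\lambda_ir_i .$$

Consider the set of $t\in\mathbb R^I$ for which some $y\in Y$ satisfies $d^2(y,y_i)\le t_i$ for all $i$. It is convex and stable under increasing the coordinates. By the last inequality and the separation theorem, its closure contains $(r_i)$.

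Hence, for arbitrary $I$, the balls $\{y:d^2(y,y_i)\le r_i+\varepsilon\}$, with $i\in I$ and $\varepsilon>0$, have the finite intersection property. Proposition 2(ii) finishes the proof. □

We identify a graph with its vertex set. A *path* has no repeated vertex, and the *girth* is the length of a shortest cycle. Finite connected cubic graphs of arbitrarily large girth exist [9]. A cover of a graph $W$ has the same degrees as $W$ and no smaller girth. A path in the cover that is shorter than the girth of $W$ projects to a path in $W$.

**Definition 1** (see [2]) Let $W$ be a finite connected graph with edge set $E$ and base vertex $x_0$. Its *homology cover* $\widehat W$ has as vertices the pairs $(x,\omega)$, where $x\in W$ and $\omega\subset E$ has $\{x\}\triangle\{x_0\}$ as its set of odd-degree vertices. For each edge $e=xy$, the vertex $(x,\omega)$ is joined to $(y,\omega\triangle\{e\})$. We identify $\omega$ with its indicator vector in $\mathbb R^E$.

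**Remark 1** The graph $\widehat W$ is a finite connected cover of $W$. Let $(x,\omega)$ and $(y,\omega')$ be two of its vertices, and suppose that $|\omega\triangle\omega'|$ is positive and less than the girth of $W$. Then $\omega\triangle\omega'$ is a forest whose only odd-degree vertices are $x$ and $y$. It is therefore a path from $x$ to $y$.

## 3 Main results

We begin with the upper bounds, for which the source need not be a Hadamard manifold.

**Theorem 1** *Let $X$ be a complete Riemannian manifold with $\sec\ge-b^2$, $b>0$, and let $Y$ be a Hadamard space. Let $\emptyset\ne A\subset X$, and let $f:A\to Y$ be $C$-Lipschitz with $C>0$.*

(i) *If $Y$ is CAT($-a^2$) with $a>0$, then $f$ extends to $X$ with Lipschitz constant at most*
$$37C+9\,(b/a)^{1/3}C^{2/3}.$$

(ii) *If $\operatorname{diam}f(A)\le R$ with $0<R<\infty$, then $f$ extends to $X$ with Lipschitz constant at most*
$$35C+16\,(bR)^{1/3}C^{2/3}.$$

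*Proof* By rescaling we may take $b=1$, and also $a=1$ in (i). After extending $f$ by continuity, we may assume that $A$ is closed. Put $\delta(x)=d(x,A)$, choose a nearest point $\pi(x)\in A$, and set $f_0=f\circ\pi$.

The proof has four steps. The first two use only that $Y$ is a Hadamard space, so in them we rescale $Y$ to have $C=1$.

*Step 1.* Let $r\ge1$ and $D_r=\{\delta\le r\}$. We construct an extension $G_r:D_r\to Y$ of $f$ with

$$d(G_r(x),f_0(x))\le3r,\qquad d(G_r(x),G_r(y))\le12\sqrt r\,d(x,y)\ \text{ if } d(x,y)\le2r.\tag{6}$$

For $x,y\in D_r$ with $d(x,y)\le2r$, the triangle inequality gives

$$d(f_0(x),f_0(y))\le4r.\tag{7}$$

Call an extension $G:A'\to Y$ of $f$, with $A\subset A'\subset D_r$, *admissible* if the following hold whenever $d(x,y)\le2r$:

$$d^2(G(x),G(y))\le125r\,\psi(d(x,y))\qquad(x,y\in A'),\tag{8}$$

$$d^2(G(x),f_0(y))\le9r^2+125r\,\psi(d(x,y))\qquad(x\in A',\ y\in D_r).\tag{9}$$

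The mapping $f$ itself is admissible. Indeed, (8) follows from (5), and in (9) we have $d(f(x),f_0(y))\le3r$. By Zorn's lemma there is a maximal admissible $G$. Taking $y=x$ in (9) gives $d(G(x),f_0(x))\le3r$.

Suppose that $p\in D_r\setminus A'$. We apply Lemma 1, with $\Lambda=125r$, to the triples

- $(x,G(x),0)$ with $x\in A'$ and $d(p,x)\le r$;
- $(y,f_0(y),9r^2)$ with $y\in D_r$ and $d(p,y)\le r$.

The hypothesis of the lemma follows from (7)–(9). We obtain a value $G(p)$ for which (8) and (9) hold against all points within distance $r$ of $p$. In particular, $d(G(p),f_0(p))\le3r$.

If $r<d(p,y)\le2r$, then $125r\,\psi(d(p,y))\ge100r^2$ by (5). On the other hand, (7) gives $d(G(p),f_0(y))\le7r$ for $y\in D_r$, and $d(G(p),G(y))\le10r$ for $y\in A'$. The enlarged mapping is therefore admissible, which contradicts maximality. Hence $A'=D_r$, and (6) follows from (5), (8) and (9).

*Step 2.* We glue the mappings $G_r$. Set $F=G_2$ on $\{\delta\le1\}$. For $r=2,4,8,\dots$ and $r/2\le\delta(x)\le r$, set

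$$F(x)=(1-t)G_r(x)\oplus tG_{2r}(x),\qquad t=\frac{2\delta(x)}r-1 .$$

The definitions agree on overlaps. By (4) and (6), nearby points of the region $\{r/2\le\delta\le r\}$ have difference quotient at most

$$12\sqrt{2r}+\frac2r\cdot9r\le24\sqrt{\delta}+18 .$$

In the same region, $d(F,f_0)\le6r\le12\delta$. On $\{\delta\le1\}$, nearby points have difference quotient at most $12\sqrt2<17$, and (6) applied to $x$ and $\pi(x)$ gives $d(F,f_0)\le17\delta$.

Restoring the scale of $Y$, we have an extension $F:X\to Y$ of $f$ with

$$\operatorname{lip}F\le C\big(18+24\sqrt\delta\big),\qquad d(F,f_0)\le17C\delta.\tag{10}$$

*Step 3.* We prove (i). Fix $o\in Y$. For $0\le t\le d(o,y)$, let $y_t$ be the point of the geodesic $[o,y]$ at distance $t$ from $o$. We claim that if $s=d(o,y)$ and $s'=d(o,y')$ are both at least $t+\Delta$, with $\Delta\ge0$, then

$$\sinh\frac{d(y_t,y'_t)}2\le e^{-\Delta}\sinh\frac{d(y,y')}2.\tag{11}$$

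We may assume $t>0$. Let $\vartheta$ be the angle at $o$ in the hyperbolic comparison triangle. The left side of (11) is at most $\sinh t\,\sin(\vartheta/2)$, while

$$\sinh^2\frac{d(y,y')}2=\sinh^2\frac{s-s'}2+\sinh s\,\sinh s'\,\sin^2\frac\vartheta2 .$$

Since $\sinh(t+\Delta)\ge e^\Delta\sinh t$, the claim follows.

The function $\beta(x)=\inf_{x'\in A}\{d(o,f(x'))+Cd(x,x')\}$ is a $C$-Lipschitz extension of $d(o,f(\cdot))$. By (10),

$$d(o,F)\ge\beta\circ\pi-17C\delta\ge\beta-18C\delta .$$

For $\mu>0$, put $\sigma=\max\{0,\ \beta-(18C+\mu)\delta\}$. This function is $(19C+\mu)$-Lipschitz, and $d(o,F)\ge\sigma+\mu\delta$ wherever $\sigma>0$. Define $H(x)=F(x)_{\sigma(x)}$. Then $H=f$ on $A$.

Given $x,x'\in X$, let $t=\min\{\sigma(x),\sigma(x')\}$. Then

$$d(H(x),H(x'))\le|\sigma(x)-\sigma(x')|+d\big(F(x)_t,F(x')_t\big).$$

The last term vanishes if $t=0$. If $t>0$, then (11) applies with $\Delta=\mu\min\{\delta(x),\delta(x')\}$. Letting $x'\to x$, we obtain

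$$\operatorname{lip}H\le19C+\mu+C\big(18+24\sqrt\delta\big)e^{-\mu\delta}\le37C+\mu+\frac{24C}{\sqrt{2e\mu}} .$$

The choice $\mu=3C^{2/3}$ proves (i).

*Step 4.* We prove (ii). Take $o\in f(A)$ and $r>0$, and put $H=(1-t)F\oplus to$ with $t=\min\{1,\delta/r\}$. This mapping extends $f$ and is constant on $\{\delta\ge r\}$. On $\{\delta\le r\}$ we have $d(F,o)\le17Cr+R$, so (4) and (10) give

$$\operatorname{lip}H\le35C+24C\sqrt r+\frac Rr .$$

The choice $r=\frac14(R/C)^{2/3}$ proves (ii). □

We turn to the lower bound. The next lemma enlarges a Hadamard manifold without changing its curvature bounds. Each new coordinate is attached to a point $q_i$. To change that coordinate cheaply, a curve must either approach $q_i$ or make a detour in an auxiliary direction $\tau$.

**Lemma 2** *Let $(B,g)$ be a Hadamard manifold with $\sec\ge-1$, and let $q_i\in B$, $i\in I$, be finitely many points. Equip $B'=B\times\mathbb R\times\mathbb R^I$, with coordinates $(x,\tau,\xi)$, with the metric*

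$$g'=g+d\tau^2+e^\tau\sum_{i\in I}\cosh d(x,q_i)\,d\xi_i^2 .$$

*Then $B'$ is a Hadamard manifold with $\sec\ge-1$, and its projection onto $B\times\mathbb R$ is nonexpansive.*

*Moreover, let $D'$ be the distance between $(x,0,\xi)$ and $(y,0,\xi')$, where $|\xi_i-\xi'_i|=c>0$ for some $i$. Put $D=d(x,y)$ and $S=d(x,q_i)+d(q_i,y)$. Then*

$$D'^2\ge D^2+\frac12\Big(S-D-4\log\frac{2D'}c\Big)_+^2 .\tag{12}$$

*Proof* Write $g'=g+d\tau^2+\sum_i e^{2u_i}d\xi_i^2$, where $u_i=\frac12\big(\tau+\log\cosh d(x,q_i)\big)$. The projection onto $B\times\mathbb R$ is clearly nonexpansive. A curve of finite length projects into a compact set, on which the $u_i$ are bounded below, so its $\xi$-coordinates are bounded too. Thus $B'$ is complete. It is also simply connected.

Put $Q_i=\operatorname{Hess}u_i+du_i\otimes du_i$, computed on $B\times\mathbb R$. Proposition 1(ii) gives

$$0\le Q_i\le g+d\tau^2,\qquad0\le\langle\nabla u_i,\nabla u_j\rangle\le\tfrac12 .\tag{13}$$

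Fix a point of $B'$. Let $V$ be the tangent space of the factor $B\times\mathbb R$, and let $E_i=e^{-u_i}\partial_{\xi_i}$. The reflections of the coordinates $\xi_i$ about this point are isometries. They act by distinct characters on the summands

$$\Lambda^2V,\qquad V\wedge E_i,\qquad\mathbb R\,E_i\wedge E_j\quad(i<j),$$

so the curvature operator preserves each summand. On the first two types it is given by the warped product formulas [6]. On the third it is given by the Gauss equation for the flat fibers.

For $v=v_0+\sum s_iE_i$ and $w=w_0+\sum t_iE_i$, with $v_0,w_0\in V$, this yields

$$
\begin{aligned}
\langle R'(v,w)w,v\rangle={}&\langle R_{B\times\mathbb R}(v_0,w_0)w_0,v_0\rangle-\sum_iQ_i(t_iv_0-s_iw_0,\ t_iv_0-s_iw_0)\\
&-\sum_{i<j}\langle\nabla u_i,\nabla u_j\rangle(s_it_j-s_jt_i)^2 .
\end{aligned}
$$

We also have

$$|v\wedge w|^2=|v_0\wedge w_0|^2+\sum_i|t_iv_0-s_iw_0|^2+\sum_{i<j}(s_it_j-s_jt_i)^2 .$$

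By (13), the sectional curvature of $B'$ lies in $[-1,0]$.

To prove (12), consider the geodesic between the two given points. Its length is at least $\int e^{u_i}|d\xi_i|$, so it contains a point $(p,\tau,\xi'')$ at which $ce^{u_i}\le D'$. Since $\log\cosh s\ge s-\log2$, we get

$$\tau+d(p,q_i)\le2\log(2D'/c).$$

Put $P=d(x,p)+d(p,y)$. Then $P\ge D$, and

$$S\le P+2d(p,q_i)\le P+2|\tau|+4\log(2D'/c).$$

Projecting the geodesic to $B\times\mathbb R$ gives

$$D'^2\ge P^2+4\tau^2\ge D^2+(P-D)^2+4\tau^2\ge D^2+\tfrac12\big(P-D+2|\tau|\big)^2 .$$

The last two displays imply (12). □

Inequality (12) increases a distance whenever the triangle inequality through $q_i$ is far from equality. Since $c$ enters only through its logarithm, we can repeat the construction many times with summable values of $c$.

**Theorem 2** *For every integer $m\ge1$ there are a finite connected cubic graph $W$ of girth greater than $m$, a Hadamard manifold $B$ with $-1\le\sec\le0$, and a mapping $\iota:W\to B$ such that*

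$$1024\,h\le d(\iota(x),\iota(y))\le2049\,h$$

*whenever $x$ and $y$ are the ends of a path of length $h\le m$.*

*Proof* *Step 1.* We define a lifting operation. Let $W$ be a finite connected cubic graph of girth greater than $m$. Let $\iota$ map it into a Hadamard manifold $B$ with $\sec\ge-1$, and let $c>0$.

Apply Lemma 2 with $I$ the set of pairs $(v,e)$, where $v$ is an end of the edge $e$, and with $q_{(v,e)}=\iota(v)$. Define $\hat\iota:\widehat W\to B'$ by

$$\hat\iota(x,\omega)=\big(\iota(x),\,0,\,(c\,\omega_e)_{(v,e)\in I}\big).$$

We call $(\widehat W,B',\hat\iota)$ the *$c$-lift* of $(W,B,\iota)$. It has three properties.

(a) The distance between the images of two vertices is at least the distance between the images of their projections.

(b) The maximal distance between images of adjacent vertices increases by at most $2c$. Indeed, for $e=xy$, change the coordinate $(x,e)$ at $\iota(x)$, move to $\iota(y)$, and then change the coordinate $(y,e)$.

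(c) For the ends of a path of length between $1$ and $m$ in $\widehat W$, inequality (12) holds with $q_i=\iota(v)$, for any vertex $v$ of the projected path. Indeed, that path traverses some edge $e$ at $v$ exactly once, so the coordinate $(v,e)$ changes by $c$.

*Step 2.* Start with a finite connected cubic graph of girth greater than $m$. Place its vertices at the corners of a regular Euclidean simplex of side $2^{11}$. Choose $J$ with $2^J\ge m$. At stage $j=0,\dots,J-1$, take the $c_j$-lift $n_j$ times in succession, where

$$n_j=2^{j+9},\qquad c_j=2^{-2j-11}.$$

By (b), images of adjacent vertices always stay within distance $2^{11}+\sum_j2n_jc_j\le2049$. This gives the upper bound.

*Step 3.* Put $\kappa_j=2^{10}\big(1+(3/4)^j\big)$. We show by induction that, after $j$ stages, the ends of every path of length $h\le\min\{2^j,m\}$ have images at distance at least $\kappa_jh$. This holds for $j=0$.

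Assume it for $j$. By (a), it suffices to consider a path of length $2^j<h\le\min\{2^{j+1},m\}$ in the graph obtained at the end of stage $j$. Project this path to each of the graphs occurring in that stage. Let

$$D_0\le D_1\le\dots\le D_{n_j}$$

be the corresponding distances between the images of its ends. Split the path into two paths of length at most $2^j$. By (a) and the induction hypothesis, the quantity $S$ for the splitting vertex is at least $\kappa_jh$ throughout the stage.

Suppose that $D_{n_j}<\kappa_{j+1}h$. Write $\varepsilon=\kappa_j-\kappa_{j+1}=2^8(3/4)^j$. For every $i<n_j$ we then have $S-D_i\ge\varepsilon h$ and

$$4\log\frac{2D_{i+1}}{c_j}\le4\log2^{3j+24}\le9j+72\le128\,(3/2)^j\le\frac{\varepsilon h}2 .$$

By (c), $D_{i+1}^2\ge D_i^2+\varepsilon^2h^2/8$. Summing over $i$ gives

$$D_{n_j}^2\ge\frac{n_j\varepsilon^2h^2}8=2^{22}(9/8)^jh^2\ge\kappa_{j+1}^2h^2,$$

a contradiction. Since $\kappa_J\ge1024$, the lower bound follows. □

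The next lemma turns such a graph into an obstruction to extension. It is stated in a form that also covers Sect. 6.

**Lemma 3** *Let $N\ge2$ be an integer, $\ell>0$ and $0<\theta\le1$. Let $W$ be a finite connected graph with degrees at most $3$ and girth greater than $2N^3$. Assume that, for at least half of its vertices $x$, all vertices within distance $N^2$ of $x$ have degree $3$. Let $\iota$ map $W$ into a metric space $B$ so that*

(i) *$d(\iota(x),\iota(y))\le\ell$ for adjacent $x,y$;*

(ii) *$d(\iota(x),\iota(y))\ge\theta\ell\sqrt{Nh}$ for the ends $x,y$ of each path of length $h\in[2N,N^3]$.*

*Then there are an integer $k$, a finite set $A$ in the $\ell_2$-product $B\times\mathbb R^k$, and a mapping $f$ from $A$ to a Euclidean unit sphere such that*

$$\operatorname{Lip}f\le\frac{\sqrt2}{\theta\ell N^{3/2}},\qquad\text{while}\qquad\operatorname{Lip}F\ge\frac1{8\ell N}$$

*for every extension $F$ to $B\times\mathbb R^k$ with values in a Euclidean space containing that sphere.*

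*Proof* Let $E$ be the edge set of $W$. For $u=(x,\omega)\in\widehat W$, define points of $B\times\mathbb R^E\times\mathbb R^{\widehat W}$ by

$$p_u=(\iota(x),\ell\omega,0),\qquad p'_u=(\iota(x),\ell\omega,\ell N\mathbf e_u),$$

where the $\mathbf e_u$ are the standard basis vectors. Let $A=\{p'_u:u\in\widehat W\}$.

For $v=(y,\omega')\ne u$, put $h=h(u,v)=|\omega\triangle\omega'|$. Then

$$d^2(p'_u,p'_v)=d^2(\iota(x),\iota(y))+\ell^2h+2\ell^2N^2\ge\theta^2\ell^2N\min\{h,N^2\}.\tag{14}$$

Indeed, the third summand suffices when $h\le2N$, and the second suffices when $h\ge N^3$. In the remaining range the first suffices, by Remark 1 and (ii).

Choose unit vectors $w_0,w_1\in\mathbb R^2$ with $\langle w_0,w_1\rangle=1-N^{-2}$, and put $f(p'_u)=\bigotimes_{e\in E}w_{\omega_e}$. Then

$$|f(p'_u)-f(p'_v)|^2=2\big(1-(1-N^{-2})^h\big)\le2N^{-2}\min\{h,N^2\}.\tag{15}$$

Together with (14), this gives the bound on $\operatorname{Lip}f$.

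Let $(Z_t)$ be the Markov chain on $\widehat W$ that starts from the uniform distribution, moves to each neighbor with probability $1/3$, and otherwise stays put. It is stationary and reversible.

With probability at least $1/2$, the projection of $Z_0$ is one of the vertices specified in the hypothesis. Given such a start, the first $N^2$ projected steps form a simple random walk on a cubic tree, and $h(Z_0,Z_{N^2})$ is the distance between the ends of this walk. Each step increases the expected distance by at least $1/3$. Hence $\mathbb E\,h(Z_0,Z_{N^2})\ge N^2/6$.

By concavity, $1-(1-N^{-2})^h\ge(1-e^{-1})h/N^2$ for $0\le h\le N^2$. The equality in (15) therefore gives

$$\mathbb E\big|f(p'_{Z_{N^2}})-f(p'_{Z_0})\big|^2\ge\frac{1-e^{-1}}3>0.45^2 .$$

Now let $F$ be an $L$-Lipschitz extension of $f$. Then $|F(p_u)-f(p'_u)|\le L\ell N$ for every $u$, and $|F(p_u)-F(p_v)|\le\sqrt2L\ell$ for adjacent $u,v$. Proposition 3 and Minkowski's inequality yield

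$$0.45\le2L\ell N+\sqrt2L\ell N .$$

Thus $L\ge1/(8\ell N)$. □

**Theorem 3** *For every $C\in(0,1]$ there are a Hadamard manifold $X$ with $-1\le\sec\le0$, a finite set $A\subset X$ and an integer $n$ with the following property. If $Y$ is a Hadamard manifold with $\sec\ge-1$ and $\dim Y\ge n$, then some $C$-Lipschitz mapping from $A$ into a closed unit ball of $Y$ has no extension $X\to Y$ with Lipschitz constant less than $C^{2/3}/50000$.*

*Proof* Put $N=\lceil C^{-2/3}\rceil+1$, so that $2\le N\le3C^{-2/3}$. Theorem 2 with $m=2N^3$ verifies the hypotheses of Lemma 3 with $\ell=2049$ and $\theta=1/3$. Take $X=B\times\mathbb R^k$, $A$ and $f$ from that lemma, and regard $f$ as taking values in the unit sphere of a tangent space $T_oY$.

By Proposition 1(iii),

$$\operatorname{Lip}(\exp_o\circ f)\le\frac{3\sqrt2\,\sinh1}{2049\,N^{3/2}}\le C .$$

If $F$ extends $\exp_o\circ f$, then $\exp_o^{-1}\circ F$ extends $f$. Since $\exp_o^{-1}$ is nonexpansive,

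$$\operatorname{Lip}F\ge\frac1{8\cdot2049\,N}\ge\frac{C^{2/3}}{50000}.\qquad\square$$

**Remark 2** Theorem 1(i), together with Theorem 3 for real hyperbolic space $Y$, proves (3). Taking $Y$ Euclidean and rescaling shows that Theorem 1(ii) is also optimal up to a universal factor when $bR\ge2C$.

## 4 Consequences

For self-mappings of a negatively curved manifold, Theorem 1(i) gives a bound that depends only on the pinching.

**Corollary 1** *Let $\mathbb M$ be a Hadamard manifold with $-b^2\le\sec\le-a^2<0$, and let $0<C\le1$. Every $C$-Lipschitz mapping from a subset of $\mathbb M$ into $\mathbb M$ has a $46\,(b/a)^{1/3}C^{2/3}$-Lipschitz extension to $\mathbb M$. In particular, problem (2) is solvable when $C<46^{-3/2}\sqrt{a/b}$.*

Without a negative upper curvature bound, the threshold for problem (2) is governed by the diameter of the image, and we can determine its order.

**Corollary 2** *There are universal constants $c_1,c_2,R_0>0$ such that the following hold for all $R\ge R_0$.*

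(i) *Let $\mathbb M$ be a Hadamard manifold with $\sec\ge-1$. Every $c_1R^{-1/2}$-Lipschitz mapping from a subset of $\mathbb M$ into $\mathbb M$, with image of diameter at most $R$, extends to a contraction of $\mathbb M$.*

(ii) *On some such $\mathbb M$, there is a $c_2R^{-1/2}$-Lipschitz mapping from a finite subset into $\mathbb M$, with image of diameter at most $R$, that has no nonexpansive extension. In particular, it extends to no $\phi$-contraction.*

*Proof* For $C\le1\le R$, the bound in Theorem 1(ii) is at most $51R^{1/3}C^{2/3}$. This proves (i) for any $c_1<51^{-3/2}$.

For (ii), put $R_0=150000$ and apply Theorem 3 with $C=(R_0/R)^{3/2}$ and $Y=\mathbb R^n$. Multiply the resulting mapping by $R/2$. Its Lipschitz constant is then at most $\frac12R_0^{3/2}R^{-1/2}$, while every extension has constant at least $3/2$. Finally, regard $X$ and $\mathbb R^n$ as slices of $\mathbb M=X\times\mathbb R^n$. A nonexpansive extension to $\mathbb M$, followed by the projection onto $\mathbb R^n$, would contradict this bound. □

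Theorem 2 also shows that Hadamard manifolds of bounded curvature have no uniform Markov type greater than $1$.

**Corollary 3** *There are no constants $p>1$ and $M<\infty$ such that*

$$\mathbb E\,d^p(\iota(Z_k),\iota(Z_0))\le Mk\,\mathbb E\,d^p(\iota(Z_1),\iota(Z_0))$$

*for all $k$, all stationary reversible chains on finite sets, and all mappings $\iota$ into Hadamard manifolds with $-1\le\sec\le0$.*

*Proof* Use the stationary simple random walk on the graph of Theorem 2 with $m=2k+1$. By Jensen's inequality, the left side is at least $(1024k/3)^p$. The right side is at most $2049^pMk$. Let $k\to\infty$. □

## 5 Hierarchical variational inequalities with a partially defined contraction

We return to problem (1). We use the following convergence theorem.

**Proposition 4** ([25]) *Let $K$ be a closed convex subset of a Hadamard space, $T:K\to K$ a nonexpansive mapping with $\operatorname{Fix}(T)\ne\emptyset$, and $F:K\to K$ a contraction. Let $\alpha_n\in(0,1)$ satisfy $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\sum|\alpha_{n+1}-\alpha_n|<\infty$. For every $u_0\in K$, the sequence*

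$$u_{n+1}=\alpha_nF(u_n)\oplus(1-\alpha_n)T(u_n)\tag{16}$$

*converges to the unique fixed point of $P_{\operatorname{Fix}(T)}F$.*

**Theorem 4** *Let $K$ be a closed convex subset of a Hadamard manifold with $\sec\ge-b^2$, $b>0$, and let $T$ and $(\alpha_n)$ be as in Proposition 4. Let $f:A\to K$ be $C$-Lipschitz, where $\emptyset\neq A\subset K$. Suppose that one part of Theorem 1 applies with $Y=K$ and gives a bound $\varrho<1$.*

*Then $f$ extends to a $\varrho$-contraction $F:K\to K$. For every such extension, the sequence (16) converges to a point $x^\star\in\operatorname{Fix}(T)$ with*

$$d(x,x^\star)\le\frac{d\big(x,P_{\operatorname{Fix}(T)}f(x)\big)}{1-\varrho}\qquad\text{for all }x\in A.$$

*In particular, if (1) has a solution in $A$, then (16) converges to that solution.*

*Proof* Theorem 1 gives the extension, and Proposition 4 gives convergence. The projection is nonexpansive, so for $x\in A$,

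$$d(x,x^\star)\le d\big(x,P_{\operatorname{Fix}(T)}f(x)\big)+\varrho\,d(x,x^\star).\qquad\square$$

The extension $F$ is obtained by Zorn's lemma. We do not give a procedure for computing it.

## 6 An example on positive definite matrices

Let $\mathbb P_n$ be the manifold of real positive definite $n\times n$ matrices with the metric $\langle U,V\rangle_P=\operatorname{tr}(P^{-1}UP^{-1}V)$. It is a Hadamard manifold with $\sec\ge-1$. For invertible $M$ and $M'$,

$$d^2(M^{\mathsf T}M,\ M'^{\mathsf T}M')=4\sum_i\log^2\sigma_i(M'M^{-1}),\tag{17}$$

where the $\sigma_i$ are singular values.

A power loss occurs already on these manifolds. The matrices in the proof are modeled on the tree representations of Pytlik and Szwarc [23], with the complex parameter replaced by a nilpotent matrix.

**Theorem 5** *Let $0<C\le1$.*

(i) *For some $n$, there is a $C$-Lipschitz mapping from a finite subset of $\mathbb P_n$ into a closed unit ball of $\mathbb P_n$, all of whose extensions have Lipschitz constant at least $C^{3/4}/700$. The target may be replaced by a real hyperbolic space of large dimension.*

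(ii) *For some $n$, there is a $C$-Lipschitz mapping from a finite subset of $\mathbb P_n$ into $\mathbb P_n$ that has no nonexpansive extension.*

*Proof* *Step 1.* We construct the graph. Fix $N\ge2$ and a finite cubic graph $W_0$ of girth greater than $2N^3$. Define $z$ on $\mathbb R^N$ by $z\mathbf e_j=2\mathbf e_{j+1}$ for $j<N$ and $z\mathbf e_N=0$.

For adjacent $x,y\in W_0$, let $M_{xy}$ act on $(\mathbb R^N)^{W_0}$ by the successive substitutions

$$\xi_x\leftarrow\xi_x-z\xi_y,\qquad\text{then}\qquad\xi_y\leftarrow\xi_y+z\xi_x .$$

Then $M_{yx}=M_{xy}^{-1}$ and $\|M_{xy}\|\le9$. At most $2N$ singular values of $M_{xy}$ differ from $1$.

Put $n_0=N|W_0|$. Joining $(x,M)$ to $(y,M_{xy}M)$ makes $W_0\times GL_{n_0}(\mathbb Z)$ a cover of $W_0$. Set $\iota(x,M)=M^{\mathsf T}M$. By (17), adjacent vertices have images within distance $2\sqrt{2N}\log9\le7\sqrt N$.

The blocks of $M_{xy}-I$ are polynomials in $z$ without constant term, and $z^N=0$. For fixed $N$ and $W_0$, a product of $s$ of the matrices $M_{xy}$ therefore has integer entries of size $O(s^N)$. So the balls of the cover about a vertex $(x_0,I)$ grow at most polynomially.

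It follows that, for some $s$, the ball of radius $s+N^2+1$ has at most twice as many vertices as the ball of radius $s$. The graph $W$ induced on the larger ball satisfies the graph hypotheses of Lemma 3.

*Step 2.* We verify condition (ii) of Lemma 3. Let $x_0,\dots,x_h$ be the projection to $W_0$ of a path of length $h\in[2N,N^3]$, and let $M=M_{x_{h-1}x_h}\cdots M_{x_0x_1}$. For $\xi$ supported on this path, the vector $\eta=M\xi$ is also supported on it. Its components satisfy

$$\eta_l=\xi_l+z\eta_{l-1}-z\xi_{l+1}\qquad(0\le l\le h),$$

where $\eta_{-1}=\xi_{h+1}=0$.

Let $i$ be a multiple of $3$ with $0\le i\le h-N+1$. Take $\xi_i=\mathbf e_1$ and all other components zero. The recurrence shows that $\eta_{i+N-1}=2^{N-1}\mathbf e_N$. It also shows that the $j$th coordinate of $\eta_l$ vanishes unless $l-j\in\{i-1,i-3\}$.

The vectors $\eta$ obtained from different $i$ thus have disjoint supports, and there are at least $h/6$ of them. Hence $M$ has at least $h/6$ singular values of size at least $2^{N-1}$. By (17), the squared distance between the images of the ends is at least

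$$\tfrac23\,h\,(N-1)^2\log^22\ge\frac{hN^2}{13}.$$

So Lemma 3 applies with $\ell=7\sqrt N$ and $\theta=1/26$.

*Step 3.* The product $\mathbb P_{n_0}\times\mathbb R^k$ embeds isometrically, by block diagonal matrices, in $\mathbb P_n$ for every $n\ge n_0+k$. We obtain a mapping $f$ from a finite subset of $\mathbb P_n$ to a Euclidean unit sphere such that

$$(\sinh1)\operatorname{Lip}f\le7N^{-2},$$

and all its Euclidean-valued extensions have Lipschitz constant at least $N^{-3/2}/56$.

For (i), take $N=\lceil\sqrt{7/C}\,\rceil\le\sqrt{28/C}$ and compose with $\exp_o$ as in Theorem 3.

For (ii), take $n$ large and regard $112N^{3/2}f$ as a mapping into the flat of diagonal matrices. Its Lipschitz constant is at most $784/\sqrt N$, which is at most $C$ for large $N$. The projection onto the flat is nonexpansive, so every extension has constant at least $2$. □

## 7 Conclusions

Uniformly over Hadamard manifolds with $\sec_X\ge-1\ge\sec_Y$, the best Lipschitz constant that can be guaranteed for an extension of a $C$-contraction has order $C^{2/3}$. For self-mappings of Hadamard manifolds with $\sec\ge-1$ whose image has large diameter $R$, the dimension-free threshold for extension to a contraction has order $R^{-1/2}$.

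Three questions are not settled here. We do not determine the behavior of $\mathcal L(C)$ near $C=1$. We do not show that the dependence on the pinching in Corollary 1 is optimal for self-mappings. For the sources $\mathbb P_n$, Theorems 1 and 5 only place the critical exponent between $2/3$ and $3/4$.
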